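\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title{Non-invasive control of unstable invariant tori:\\ an exact controller and the cost of finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control based continuation reveals unstable limit cycles with a force that vanishes in the steady state. We ask whether invariant tori can be revealed in the same way. The torus is assumed normally hyperbolic and linearly stabilizable, the state is measured, and the system is known up to a small unknown force. (i) A controller with growing memory drives the motion to the true torus with a force tending to zero, whatever the dynamics on it. (ii) On a quasi-periodic torus, no autonomous finite dimensional $C^1$ controller with bounded linear response can do this for all small unknown forces. (iii) On such a torus we determine the least residual force and position error achievable with $N$ continuous states, for a prescribed disturbance gain and a uniform settling time. If the unknown force has $C^r$ norm $\epsilon$, small in terms of $N$, the residual is of order $\epsilon\delta^r$, where $\delta$ is the closest return of the flow within a time proportional to $N$. For almost every set of $d$ frequencies this is $\epsilon N^{-r/(d-1)+o(1)}$. For repelling tori of a forced single degree of freedom oscillator, an impulsive version of the controller needs no model.
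\end{abstract}

\section{Introduction}

An unstable response can only be observed under feedback. It is a response of the original system only if the feedback is non-invasive, that is, if the control force dies out. For periodic orbits this idea goes back to Ott, Grebogi and Yorke \cite{OGY} and to Pyragas \cite{Pyragas}. Sieber and Krauskopf turned it into an experimental continuation method \cite{SK}, and a derivative free version was given in \cite{BS}; see \cite{Raze} for a review. Sieber proved that generic periodic orbits can be stabilized by extended delayed feedback with periodic gains \cite{Sieber}.

Gourc, Caron, Silva, Vergez and Cochelin \cite{Gourc} proposed a minimal controller for the limit cycles of weakly nonlinear autonomous oscillators. It has five internal states and combines derivative feedback, a phase locked loop and arclength control. Higher harmonics leave a residual force, which they suggest removing with adaptive filters. Their controller synthesizes a phase and does not rely on a delay of one period. It therefore seems to extend to quasi-periodic regimes, with one phase locked loop per frequency and a bank of filters. This raises two questions. Can an unstable torus be observed non-invasively at all? How small can the residual force be made with a given number of states?

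Delayed feedback has been applied to quasi-periodic orbits by Ichinose and Komuro \cite{IK}. No delay matches such an orbit, and a residual force remains. In output regulation, Bin, Astolfi and Marconi \cite{BAM} showed that smooth finite dimensional regulators cannot in general be exact under unstructured perturbations. Their obstruction is the need to generate an unknown steady input, and it already occurs for periodic signals. Here the steady input is zero, and the obstruction will come from the absence of a period. To our knowledge, neither an exact controller for general tori nor a lower bound on the residual force was known.

This paper answers both questions for normally hyperbolic, linearly stabilizable tori, when the state is measured and an approximate model is available. Theorem \ref{th:exact} gives an exactly non-invasive controller whose memory grows with time. Theorem \ref{th:no} shows that on a quasi-periodic torus no finite assembly of smooth loops and filters with bounded linear response can replace it. Theorem \ref{th:law} gives matching upper and lower bounds for the residual with $N$ states, for a fixed disturbance gain and to first order in the unknown force. Its lower bound allows nonlinear, nonsmooth and time dependent controllers, and rests on Gromov's waist inequality.

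Section \ref{sec:design} describes the controller and states the results, which are proved in Section \ref{sec:analysis}. Section \ref{sec:example} treats forced oscillators, for which the tuning requires no model.

\section{Problem statement and design of the controller}\label{sec:design}

We consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+B(x)\big(u+h(x)+w(t)\big),\qquad x\in\R^n,\quad u\in\R^{n_u}.
\end{equation}
The smooth functions $f$ and $B$ form the nominal model, $u$ is the control force, $h$ is an unknown force, and $w$ is a bounded measurable disturbance. The state $x$ is measured. Norms of $h$ are taken on a fixed large ball. The nonlinearity of $f$ need not be weak, and a single actuator is allowed.

We write $\theta\cdot t$ for the flow of $f$ from a point $\theta$, and $\Phi(\theta,t)$ for its derivative with respect to the initial point.

\begin{itemize}
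\item[(H1)] The field $f$ has a compact invariant $C^2$ manifold $M$ without boundary, which is normally hyperbolic and unstable. That is, there is a continuous invariant splitting $\R^n=T_\theta M\oplus E^u_\theta\oplus E^s_\theta$ with $E^u_\theta\neq0$. The linearized flow contracts $E^s$ in forward time and $E^u$ in backward time, exponentially and faster than it contracts any tangent vector.
\end{itemize}
Let $P(\theta)$ and $P^s(\theta)$ be the projections on $E^u_\theta$ and $E^s_\theta$ defined by this splitting. Let $Q(\theta)$ be the orthogonal projection on the normal space of $M$. An \emph{unstable covector} is a function $p(t)=\Phi(\theta,t)^{-T}p_0$ with $p_0$ in the range of $P(\theta)^T$. It annihilates the tangent space of $M$, and for some $K,\lambda>0$,
\begin{equation}\label{eq:adjoint}
|p(t)|\le Ke^{-\lambda t}|p_0|\quad(t\ge0),\qquad
\frac{d}{dt}\big(p^Ty\big)=p^TBv\quad\text{if}\quad\dot y=Df\,y+Bv ,
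\end{equation}
where $Df$ and $B$ are evaluated at $\theta\cdot t$.
\begin{itemize}
\item[(H2)] If $p$ is a nonzero unstable covector, then $B^Tp$ does not vanish identically on $t\ge0$.
\end{itemize}
This is linear stabilizability: if it fails, Eq.~(\ref{eq:adjoint}) exhibits an unstable mode on which no force acts. The results on finite memory also use
\begin{itemize}
\item[(H3)] $M$ is a smooth torus of dimension $d\ge2$. In smooth coordinates $\theta\in\R^d/\mathbb Z^d$, the flow on $M$ is $\dot\theta=\omega$, with rationally independent frequencies $\omega_1,\dots,\omega_d$.
\end{itemize}

When $\|h\|_{C^1}$ is small, the uncontrolled system $\dot x=f+Bh$ has an invariant manifold $M_h$ close to $M$. The motion on it may be quasi-periodic, phase locked or chaotic. For all small $h$ and for $w=0$, the controller should
\begin{itemize}
\item keep the motion close to $M_h$,
\item make it converge to $M_h$,
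\item be non-invasive, meaning that $u(t)\to0$.
\end{itemize}

Let $\theta(x)$ be the point of $M$ nearest to $x$. The controller samples the state at the times $k\tau$. We write
\[
x_k=x(k\tau),\qquad\theta_k=\theta(x_k),\qquad P_k=P(\theta_k),\qquad\Phi_k=\Phi(\theta_k,\tau).
\]
It has three parts.

\subsection{Feedback controller}

By (H2) and compactness, for all large $\tau$ and all $\theta\in M$ the map
$u\mapsto\int_0^\tau P(\theta)\Phi(\theta,t)^{-1}B(\theta\cdot t)u(t)\,dt$ is onto $E^u_\theta$. Its right inverse of least $L^2$ norm gives a continuous matrix $U(\theta,t)$ such that
\begin{equation}\label{eq:U}
\int_0^\tau P(\theta)\Phi(\theta,t)^{-1}B(\theta\cdot t)\,U(\theta,t)\,dt=P(\theta).
\end{equation}
Let $G_k\in\R^n$ be the control target, a guess for the offset of $M_h$ from $M$ in the unstable directions at $\theta_k$. As in \cite{OGY}, the force is chosen to cancel the presumed unstable deviation:
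\begin{equation}\label{eq:feedback}
v_k=P_k(x_k-\theta_k-G_k),\qquad u(k\tau+t)=-U(\theta_k,t)\,v_k\quad(0\le t<\tau).
\end{equation}

\subsection{Revision of the target}

An error in $G_k$ is amplified by the instability and shows up in $v_{k+1}$. The target can therefore be corrected one step after it has been used:
\begin{equation}\label{eq:revision}
\widehat G_k=P_k\big(G_k-\Phi_k^{-1}v_{k+1}\big).
\end{equation}
This is the graph transform of invariant manifold theory \cite{HPS}, carried out on measured data. It has the form of a temporal difference update \cite{Sutton}.

\subsection{Recall of the target}

A revised target becomes useful when the motion returns near the point where it was recorded. We set
\begin{equation}\label{eq:recall}
G_k=\sum_{j=0}^{k-2}\alpha_{kj}\widehat G_j,\qquad\sum_j|\alpha_{kj}|\le W,
\end{equation}
so that $G_0=G_1=0$. Two choices of weights are used. The first keeps the whole past:
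\begin{equation}\label{eq:all}
\alpha_{kj}\ \text{proportional to}\ \exp\Big[-k\Big(|\theta_j-\theta_k|^2+\frac1{j+1}\Big)\Big],\qquad\sum_j\alpha_{kj}=1=W.
\end{equation}
It is a smoothed nearest neighbor rule; such rules were used in adaptive control in \cite{XG}. The second has finite memory and depends on integers $q\ge2$ and $r\ge1$:
\begin{equation}\label{eq:finite}
G_k=\sum_{i=1}^r(-1)^{i+1}\binom ri\widehat G_{k-iq}\quad(k\ge rq),\qquad G_k=0\quad(k<rq),\qquad W=2^r.
\end{equation}
These are the weights of high order repetitive control \cite{Steinbuch}.

\subsection{Summary of the results}

\begin{theorem}[Exact control]\label{th:exact}
Assume (H1) and (H2). There are $\tau,K,\epsilon_0>0$ such that the controller (\ref{eq:feedback})--(\ref{eq:all}) has the following property. If $\|h\|_{C^1}$, $\|w\|_\infty$ and $\dist(x(0),M)$ are at most $\epsilon_0$, then for all $t\ge0$
\[
|u(t)|+\dist(x(t),M_h)\le K\Big(\dist(x(0),M)+\max_{M_h}\dist(\cdot,M)+\|w\|_\infty\Big),
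\]
and
\[
\limsup_{t\to\infty}\big(|u(t)|+\dist(x(t),M_h)\big)\le K\limsup_{t\to\infty}|w(t)|.
\]
\end{theorem}

For $w=0$ the force tends to zero, so the limit set of the motion is an invariant subset of $M_h$ for the uncontrolled system. If the flow on $M_h$ is quasi-periodic, the whole torus is observed.

Next consider a controller of the kind used in \cite{Gourc},
\begin{equation}\label{eq:ode}
\dot z=g(x,z),\qquad u=g_0(x,z),
\end{equation}
where $g$ and $g_0$ are $C^1$ and $z$ lies in a manifold of finite dimension. Some components of $z$ may be constant in time, such as Fourier coefficients set by an outer iteration. We say that this controller \emph{holds} $M$ if two conditions are met for $h=w=0$.
\begin{itemize}
\item The closed loop has a compact invariant set $\mathcal M$ which projects onto $M$ and on which $u=0$.
\item Along each trajectory in $\mathcal M$, every solution of the variational equation with $\delta z(0)=0$ has a normal deviation $Q\,\delta x(t)$ that is bounded for $t\ge0$.
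\end{itemize}
The second condition is weaker than exponential stability of $\mathcal M$.

\begin{theorem}[No finite dimensional exact controller]\label{th:no}
Assume (H1)--(H3), and let the controller (\ref{eq:ode}) hold $M$. There are a neighborhood $\mathcal U$ of $\mathcal M$ and a nonzero finite dimensional space $\mathcal H$ of polynomial forces with the following property. For almost every small $h\in\mathcal H$ and for $w=0$, no solution that stays in $\mathcal U$ satisfies $u(t)\to0$.
\end{theorem}

To measure the residual we allow a much wider class. An \emph{$N$-state controller} is any deterministic causal rule, possibly digital or time dependent, for which the closed loop has unique solutions and which has at each time a state $z(t)\in\R^N$ such that
\begin{itemize}
\item the force applied after time $t$ depends on earlier measurements only through $z(t)$,
\item for $w=0$, the pair $(x(t),z(t))$ depends continuously on $h\in C^r$.
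\end{itemize}
As in nonlinear approximation theory \cite{DHM}, continuity prevents a whole table from being coded in the digits of one number.

Fix an integer $r\ge1$, a gain $C$ and an initial point $x(0)\in M$. A controller has \emph{residual $R$ at level $\epsilon$} if there is a settling time $T_0$ such that
\begin{equation}\label{eq:residual}
|u(t)|+\dist(x(t),M_h)\le R+C\|w\|_\infty
\qquad\text{whenever }t\ge T_0,\ \|h\|_{C^r}\le\epsilon,\ \|w\|_\infty\le\epsilon.
\end{equation}
Let $R_N(\epsilon)$ be the infimum of $R$ over all $N$-state controllers. The controller and $T_0$ may depend on everything except $h$ and $w$. Finally, let
\[
\delta(t)=\min_{1\le s\le t}\dist(s\omega,\mathbb Z^d)
\]
be the closest return of the nominal flow up to time $t$.

\begin{theorem}[Cost of finite memory]\label{th:law}
Assume (H1)--(H3) and fix $r\ge1$. There is $C_0$ such that for each gain $C\ge C_0$ there are $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there is $\epsilon_N>0$ such that
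\begin{equation}\label{eq:law}
c\,\epsilon\,\delta(N/c)^r\le R_N(\epsilon)\le c^{-1}\epsilon\,\delta(cN)^r\qquad(0<\epsilon\le\epsilon_N).
\end{equation}
The upper bound is achieved with the weights (\ref{eq:finite}).
\end{theorem}

Dirichlet's theorem, applied to the ratios $\omega_i/\omega_d$, gives $\delta(t)=O(t^{-1/(d-1)})$. This order is exact when the ratios are badly approximable. By the Borel--Cantelli lemma, it is exact up to a factor $t^{o(1)}$ for almost every $\omega$. In the range of Theorem \ref{th:law} we therefore have
\[
R_N(\epsilon)=\epsilon\,N^{-r/(d-1)+o(1)}\qquad\text{for almost every }\omega.
\]
For two frequencies in the golden ratio, $R_N(\epsilon)$ lies between two constant multiples of $\epsilon N^{-r}$.

\section{Theoretical analysis}\label{sec:analysis}

The letter $K$ denotes constants that may change from line to line. They do not depend on $h$, $w$, $\epsilon$, $q$ or $N$.

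\subsection{Uncontrolled system}

We use the persistence theorem \cite{Fenichel,HPS}. Suppose that a compact invariant $C^r$ manifold is $r$-normally hyperbolic, meaning that the normal rates dominate the tangential rates raised to the powers $0,\dots,r$. Then every $C^r$-close vector field has a $C^r$-close invariant manifold, which is its maximal invariant set in a fixed neighborhood.

Under (H1) we can thus write $M_h=\gamma_h(M)$, where $\theta(\gamma_h(\theta))=\theta$, and $\gamma_h$ tends to the inclusion in $C^1$ as $\|h\|_{C^1}\to0$. The ideal target is
\[
\varphi(\theta)=P(\theta)\big(\gamma_h(\theta)-\theta\big).
\]

Under (H3), $M$ is $r$-normally hyperbolic for every $r$. Moreover $P$ is smooth, because the spectral subbundles of a smooth quasi-periodic linear system are smooth \cite{JS}. For small $\|h\|_{C^r}$ we have
\begin{equation}\label{eq:lip}
\|\gamma_h-\mathrm{id}\|_{C^r}+\|\varphi\|_{C^r}\le K\|h\|_{C^r}.
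\end{equation}
To see this, write $x=\theta+A\|h\|_{C^r}\,y$, with $y$ normal to $M$, $|y|\le2$ and $A$ a large constant. In the variables $(\theta,y)$, the vector field differs in $C^r$ by $O(A\|h\|_{C^r}+1/A)$ from the linearized nominal field on the normal bundle. Apply the persistence theorem to the zero section of that linear field. For $A$ large and then $h$ small, it gives an invariant section of $C^r$ norm at most one. This section is $M_h$, which proves Eq.~(\ref{eq:lip}).

\subsection{Controlled system}

\subsubsection{Stability}

Let $\Pi=\max\|P\|$. Choose $\tau_0$ so large that, for $\tau\ge\tau_0$, Eq.~(\ref{eq:U}) can be solved and
\begin{equation}\label{eq:tau}
\|P(\theta)\Phi(\theta,\tau)^{-1}\|\le\frac1{4\Pi W},\qquad
\big\|\Phi(\theta,\tau)|_{E^s_\theta}\big\|\le\frac18 .
\end{equation}
The estimates below are uniform for $\tau\in[\tau_0,2\tau_0]$. Define
\[
e_k=x_k-\gamma_h(\theta_k),\qquad a_k=P_ke_k,\qquad s_k=P^s(\theta_k)e_k,\qquad
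\rho_k=P_k\big(G_k-\varphi(\theta_k)\big).
\]
Then $v_k=a_k-\rho_k$. Since $e_k$ is normal to $M$, we have $e_k=Q(\theta_k)(a_k+s_k)$, and so $|e_k|\le|a_k|+|s_k|$. Let $w_k$ be the supremum of $|w|$ during step $k$.

Compare $x$ during this step with the solution $\bar x$ of $\dot x=f+Bh$ that starts at $\gamma_h(\theta_k)$, and hence stays on $M_h$. The difference solves a linear equation whose coefficients are close to $Df$ and $B$ along $\theta_k\cdot t$. At the end of the step,
\[
x_{k+1}-\bar x=\Phi_k\Big(e_k-\int_0^\tau\Phi^{-1}BU\,dt\;v_k\Big)+o(1)\big(|e_k|+|v_k|\big)+O(w_k).
\]
Here $o(1)$ tends to zero with $\|h\|_{C^1}$, $|e_k|$, $|v_k|$ and $w_k$. The $C^1$ map $x\mapsto x-\gamma_h(\theta(x))$ vanishes at $\bar x$, and its derivative nearby is $Q(\theta_k\cdot\tau)+o(1)$. Also $\theta_{k+1}=\theta_k\cdot\tau+o(1)$, $PQ=P$ and $P^sQ=P^s$. The invariance of the splitting and Eq.~(\ref{eq:U}) now give
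\begin{equation}\label{eq:step}
a_{k+1}=\Phi_k\rho_k+\zeta_k,\qquad|s_{k+1}|\le\tfrac18|s_k|+K_1|v_k|+|\zeta_k'|,
\end{equation}
where $|\zeta_k|,|\zeta'_k|\le o(1)(|e_k|+|v_k|)+Kw_k$. We take $K_1\ge1$ large enough to bound $\|\Phi_k\|$ as well. Substituting Eq.~(\ref{eq:step}) into Eq.~(\ref{eq:revision}), the error $\rho_k$ cancels:
\begin{equation}\label{eq:cancel}
\widehat G_k-\varphi(\theta_k)=\rho_k-P_k\Phi_k^{-1}(a_{k+1}-\rho_{k+1})=P_k\Phi_k^{-1}(\rho_{k+1}-\zeta_k).
\end{equation}

Introduce the total error and the recall error,
\[
m_k=\max\Big(|\rho_k|,\frac{|a_k|}{4K_1},\frac{|s_k|}{40K_1^2}\Big),\qquad
b_k=\sum_j\alpha_{kj}\varphi(\theta_j)-\varphi(\theta_k).
\]
Then $|v_k|\le5K_1m_k$ and $|e_k|\le44K_1^2m_k$. As long as $\|h\|_{C^1}$, $m_k$ and $w_k$ are below a fixed threshold, we have $|\zeta_k|,|\zeta'_k|\le m_k+Kw_k$. Equation (\ref{eq:step}) bounds the last two entries of $m_k$, and Eqs.~(\ref{eq:recall}), (\ref{eq:tau}) and (\ref{eq:cancel}) bound the first. For $k\ge1$ the result is
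\begin{equation}\label{eq:main}
m_k\le\max\Big\{\tfrac12m_{k-1}+Kw_{k-1},\ \
\frac1{4W}\sum_{j\le k-2}|\alpha_{kj}|\,(m_j+m_{j+1}+Kw_j)+\Pi|b_k|\Big\}.
\end{equation}
Since $|b_k|\le(W+1)\|\varphi\|_\infty$, induction gives
\begin{equation}\label{eq:bounded}
m_k\le\max\big\{m_0,\ 2K\|w\|_\infty+2\Pi(W+1)\|\varphi\|_\infty\big\}.
\end{equation}
For small data the right hand side is below the threshold, so the induction continues for all $k$. The comparison with $\bar x$ also gives, throughout step $k$,
\begin{equation}\label{eq:between}
|u(t)|+\dist(x(t),M_h)\le K(m_k+w_k).
\end{equation}

\subsubsection{Non-invasiveness}\label{sec:exact}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The first estimate follows from Eqs.~(\ref{eq:bounded}) and (\ref{eq:between}).

Put $D_{kj}=|\theta_j-\theta_k|^2+1/(j+1)$ and fix $\beta>0$. Since $M$ is compact, finitely many of the points $\theta_j$ with $j\ge1/\beta$ form a $\sqrt\beta$-net for all of them. For every large $k$ there is therefore an index $j\le k-2$ with $D_{kj}\le2\beta$. By Eq.~(\ref{eq:all}), the indices with $D_{kj}\ge3\beta$ have total weight at most $ke^{-k\beta}$, which tends to zero.

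As $\beta$ is arbitrary, the weights concentrate on indices $j$ that are large and for which $\theta_j$ is close to $\theta_k$. Hence $b_k\to0$, by uniform continuity of $\varphi$. Let $\bar m$ and $\bar w$ be the upper limits of $m_k$ and $w_k$. Equation (\ref{eq:main}) gives $\bar m\le\bar m/2+K\bar w$, and Eq.~(\ref{eq:between}) concludes the proof.
\end{proof}

This proof only uses the fact that $Bh$ is a $C^1$-small change of the vector field. A small change of a bifurcation parameter is therefore covered too. One tuning works on an interval of parameter values, across any resonance tongues that it contains.

\subsubsection{Residual with finite memory}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:law}]
Let $s\in[1,cN]$ attain the minimum $\delta=\delta(cN)$. The flow is recurrent and has no period, so $s\to\infty$ as $N\to\infty$. For large $N$ we can take $q=\lfloor s/\tau_0\rfloor\ge2$ and $\tau=s/q\in[\tau_0,2\tau_0]$, and use the weights (\ref{eq:finite}). The controller stores $\theta_k$, $G_k$, $v_k$ and at most $rq$ revised targets. These are at most $n(rq+3)\le N$ numbers if $c$ is small and $N$ is large, and they are updated by continuous maps.

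Let $\|h\|_{C^r}$ and $\|w\|_\infty$ be at most $\epsilon$. Equations (\ref{eq:lip}) and (\ref{eq:bounded}) give $m_k\le K\epsilon$. In the angle coordinates of (H3), it follows that $\theta_{k+1}=\theta_k+\tau\omega+O(\epsilon)$. Hence
\[
\theta_{k-iq}=\theta_k-is\omega+O(q\epsilon)\qquad(0\le i\le r,\ k\ge rq).
\]
Up to these errors, $-b_k$ is a finite difference of $\varphi$ of order $r$, with a step of length $\delta$. By Eq.~(\ref{eq:lip}),
\[
|b_k|\le K\epsilon(\delta^r+N\epsilon)\qquad(k\ge rq).
\]
For $\epsilon\le\delta^r/N$ and $k\ge rq$, Eq.~(\ref{eq:main}) now yields
\[
m_k\le\tfrac12\max_{k-rq\le j<k}m_j+K\big(\epsilon\delta^r+\|w\|_\infty\big).
\]
Therefore $m_k\le2^{-\lfloor k/(rq)\rfloor}K\epsilon+2K(\epsilon\delta^r+\|w\|_\infty)$. Together with Eq.~(\ref{eq:between}), this proves Eq.~(\ref{eq:residual}) for $T_0$ large, with $R=K\epsilon\delta^r$ and a gain $C_0$ independent of $N$.
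\end{proof}

\subsection{Smooth finite dimensional controllers}

A stabilizing controller has to react to a disturbance at any time. On a trajectory that never repeats, any disturbance can be imitated by a force $h(x)$, to which the controller should not react. A dimension count turns this conflict into a proof.

\begin{proof}[Proof of Theorem \ref{th:no}]
Let $D$ be the dimension of the closed loop. For $X\in\mathcal M$, let $V_X$ be the linearized map $w\mapsto\delta u$ along the trajectory of $X$, with zero initial variation. It is a causal integral operator. Its kernel at $(t,s)$, applied to a vector $\xi$, is the force $\delta u(t)$ produced by the variation $\delta x(s)=B\xi$, $\delta z(s)=0$. This kernel is continuous in $(X,t,s)$ for $t\ge s$.

We first show that $V_X\neq0$. Take a nonzero unstable covector $p$ along the trajectory. By (H2), $\xi=B^Tp(s)\neq0$ for some $s\ge0$. If $V_X=0$, the above variation has $\delta u=0$. Equation (\ref{eq:adjoint}) then gives $p^T\delta x=|\xi|^2$ for all $t\ge s$. This is impossible, because $p^T\delta x=p^TQ\,\delta x$, the covector tends to zero, and $Q\,\delta x$ is bounded.

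By compactness there is $L$ such that every $V_X$ is already nonzero on $[0,L]$. Put $\ell=(D+1)L$ and cut $[0,\ell]$ into $D+1$ windows of length $L$. By invariance of $\mathcal M$, each window supports an input whose output is nonzero in that window. By causality this output vanishes in the earlier windows. So $V_X$ has rank at least $D+1$ on $L^2[0,\ell]$.

The curve $x(t)$ is injective by (H3). By the Weierstrass theorem, the inputs $h(x(t))$ with $h$ polynomial are thus dense in $L^2[0,\ell]$. Since a lower bound on the rank is an open condition and $\mathcal M$ is compact, one finite dimensional space $\mathcal H$ of polynomials gives rank at least $D+1$ for all $X\in\mathcal M$.

Consider the $C^1$ map $(X,h)\mapsto u\in L^2[0,\ell]$, for initial states $X$ near $\mathcal M$ and small $h\in\mathcal H$. Its derivative has rank at least $D+1$ on $\mathcal M\times\{0\}$. Near each point of this set, its zeros lie in a $C^1$ submanifold of dimension
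\[
(D+\dim\mathcal H)-(D+1)<\dim\mathcal H .
\]
The projection of such a submanifold to $\mathcal H$ has measure zero. A finite cover gives a compact neighborhood $\mathcal U$ of $\mathcal M$ such that, for almost every small $h$, we have $\int_0^\ell|u|^2dt>0$ for all initial states in $\mathcal U$. This integral has a positive minimum on $\mathcal U$. A solution that stays in $\mathcal U$ spends at least this energy in every window of length $\ell$, so $u$ does not tend to zero.
\end{proof}

\subsection{Lower bound for all $N$-state controllers}

We use Gromov's waist inequality \cite{Gromov}, see also \cite{Klartag}. Let $\Gamma_I$ be the standard Gaussian measure on $\R^I$. \emph{If $F:\R^I\to\R^D$ is continuous and $D\le I$, then $F$ has a fiber whose Euclidean $\varrho$-neighborhood has $\Gamma_I$-measure at least $\Gamma_D(\{|y|\le\varrho\})$, for every $\varrho>0$.}

The Gaussian distribution function, applied to each coordinate, is a contraction that carries $\Gamma_I$ to Lebesgue measure on the unit cube. The ball of radius $\eta\sqrt D$ contains $[-\eta,\eta]^D$. Hence every continuous $F:[0,1]^I\to\R^D$ with $D\le I$ has a fiber $\mathcal F$ such that
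\begin{equation}\label{eq:waist}
\mathrm{vol}\big\{\nu\in[0,1]^I:\ \dist(\nu,\mathcal F)\le\eta\sqrt D\big\}\ge(\eta/3)^D\qquad(0<\eta\le1).
\end{equation}

We apply this to the map that sends an unknown force to the state reached at the settling time. Equation (\ref{eq:waist}) says that many forces lead to the same state. A small residual will imply that few do.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:law}]
The constants $K$ may now depend on $C$. Constants in $O_N(\cdot)$ may also depend on $N$.

\medskip\noindent\emph{Step 1: a section where a pulse excites the instability.}
By (H2) there are $\theta_*\in M$, a vector $p_*$ in the range of $P(\theta_*)^T$ and a unit vector $\xi$ with $p_*^TB(\theta_*)\xi>0$. Put $p_\theta(t)=\Phi(\theta,t)^{-T}P(\theta)^Tp_*$. Choose a nonzero smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)$ and close to $0$. After rescaling $p_*$ we have, for $\theta$ near $\theta_*$,
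\begin{equation}\label{eq:pulse}
\int_0^1\chi(t)\,p_\theta(t)^TB(\theta\cdot t)\,\xi\,dt\ge1.
\end{equation}
By Eq.~(\ref{eq:adjoint}) we can fix $L\ge1$ with $C|p_\theta(L)|\le1/2$ for all $\theta$.

In angle coordinates, let $\Sigma$ be a closed disc of dimension $d-1$, centered at $\theta_*$ and orthogonal to $\omega$. Take it so small that Eq.~(\ref{eq:pulse}) holds on it and that $(\sigma,t)\mapsto\sigma+t\omega$ embeds $\Sigma\times[0,L]$ in $M$. This is possible because the flow has no period. Successive visits of an orbit to $\Sigma$ are then more than $L$ apart. Let $\Sigma'$ be the concentric disc of half the radius. Every orbit is dense, so by compactness there is $L'$ such that every orbit visits $\Sigma'$ in every open time interval of length $L'$. None of these choices depends on $N$.

\medskip\noindent\emph{Step 2: a cube of unknown forces.}
Set
\[
D=n+N,\qquad\ell=(2D+1)L',\qquad\delta=\delta(\ell).
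\]
For large $N$, $\delta$ is smaller than the radius of $\Sigma'$. Translates of a rescaled bump give smooth functions $\psi_1,\dots,\psi_I:\Sigma\to[0,1]$ with the following properties.
\begin{itemize}
\item Each is supported in the interior of $\Sigma$, in a set of diameter less than $\delta$, and has $C^r$ norm at most $K\delta^{-r}$.
\item Each point lies in at most $K$ of the supports.
\item At each point of $\Sigma'$, at least one of the functions equals $1$.
\end{itemize}
Two visits of an orbit to $\Sigma$ during $[0,\ell]$ are at distance at least $\delta$, so they involve disjoint sets of bumps. At least $2D+1$ visits are in $\Sigma'$, and in particular $I\ge D$.

For $\nu\in[0,1]^I$ define, near $M$,
\[
h_\nu(x)=a\sum_i\nu_i\psi_i(\sigma)\,\chi(t)\,\xi
\quad\text{if }\theta(x)=\sigma+t\omega\text{ with }(\sigma,t)\in\Sigma\times[0,1],
\]
and $h_\nu(x)=0$ otherwise. Extend it with a fixed cutoff. With $a=\epsilon\delta^r/K$ and $K$ large, we have $a\le\epsilon$ and $\|h_\nu\|_{C^r}\le\epsilon/2$.

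Fix $\eta\in(0,1)$, and suppose that an $N$-state controller has residual
\begin{equation}\label{eq:suppose}
R\le\eta a/2 .
\end{equation}
Let $F(\nu)=(x(T_0),z(T_0))\in\R^D$ be the state reached with $h=h_\nu$ and $w=0$. Let $\mathcal F$ be a fiber of $F$ satisfying Eq.~(\ref{eq:waist}). We move the origin of time to $T_0$ and write $\bar\theta$ for the value of $\theta(x)$ at that time, which is common to all $\nu\in\mathcal F$.

Let $t_1<\dots<t_J$ be the times in $[-1,\ell]$ at which $\bar\theta+t\omega$ visits $\Sigma$, at the points $\sigma_1,\dots,\sigma_J$. Then $J\le KD$ and $t_2>0$. The height of the $j$-th pulse is the linear function
\[
H_j(\nu)=\sum_i\nu_i\psi_i(\sigma_j)\in[0,K].
\]

\medskip\noindent\emph{Step 3: on the fiber, earlier pulses nearly determine the next one.}
Take $\nu,\nu'\in\mathcal F$ and put $\Delta_j=|H_j(\nu')-H_j(\nu)|$. We claim that, for $\epsilon$ small in terms of $N$ and $\eta$,
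\begin{equation}\label{eq:predict}
\Delta_j\le K_2\Big(\eta+\max_{i<j}\Delta_i\Big)\qquad(2\le j\le J),
\end{equation}
where $K_2$ depends on neither $N$ nor $\eta$.

Write $h,x,u$ and $h',x',u'$ for the two forces and their undisturbed solutions. For $t\ge0$, Eq.~(\ref{eq:residual}) bounds $|u|$, $|u'|$ and $\dist(x,M_h)$ by $R\le\epsilon$. By Eq.~(\ref{eq:lip}) and Gronwall's inequality, both solutions stay within $O_N(\epsilon)$ of $\bar\theta\cdot t$ on $[0,t_J+L]$. On this interval,
\begin{equation}\label{eq:w}
w(t):=(h'-h)(x'(t))=a\sum_j\big(H_j(\nu')-H_j(\nu)\big)\chi(t-t_j)\,\xi+O_N(\epsilon^2),
\end{equation}
and $|w|\le\epsilon$.

The two experiments have the same state at time $0$. So $x'$ is also the response of the system with force $h$ to the disturbance $w$, switched on at time $0$. Applying Eq.~(\ref{eq:residual}) to this disturbance, switched off at time $t$, we obtain
\[
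\dist(x'(t),M_h)\le R+C\sup_{[0,t]}|w|.
\]
Let $y=x'-x$. By Eq.~(\ref{eq:lip}), two points of $M_h$ within $O_N(\epsilon)$ of $\bar\theta\cdot t$ differ by a vector whose normal part is $O_N(\epsilon^2)$. With $Q$, $Df$ and $B$ evaluated at $\bar\theta\cdot t$, it follows that
\[
|Qy(t)|\le2R+C\sup_{[0,t]}|w|+O_N(\epsilon^2),\qquad
\dot y=Df\,y+B(w+u'-u)+O_N(\epsilon^2).
\]
Integrate the derivative of $p^Ty=p^TQy$ over $[t_j,t_j+L]$, with $p(t)=p_{\sigma_j}(t-t_j)$. Only the $j$-th pulse acts in this interval. Equations (\ref{eq:adjoint}), (\ref{eq:pulse}) and (\ref{eq:w}) give
\[
a\Delta_j\le KR+Ka\max_{i<j}\Delta_i+C|p_{\sigma_j}(L)|\,a\max_{i\le j}\Delta_i+O_N(\epsilon^2).
\]
Since $C|p_{\sigma_j}(L)|\le1/2$, the term in $\Delta_j$ on the right can be absorbed. Divide by $a$, and use Eq.~(\ref{eq:suppose}) and $\epsilon^2/a=O_N(\epsilon)$. This proves Eq.~(\ref{eq:predict}). The required smallness of $\epsilon$ does not depend on the controller.

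\medskip\noindent\emph{Step 4: the fiber is too small.}
Divide $\R^J$ into cubic cells of side $\eta$, and count the cells met by $(H_1,\dots,H_J)$ on $\mathcal F$. There are at most $K/\eta$ choices for the first coordinate. Once the first $j-1$ are chosen, Eq.~(\ref{eq:predict}) confines $H_j$ to an interval of length $2K_2\eta$, which leaves at most $2K_2+2$ choices. Since $J\le KD$, at most $K^D/\eta$ cells are met.

Select $2D+1$ visits to $\Sigma'$ during $[0,\ell]$, and let $H:\R^I\to\R^{2D+1}$ be the map formed by the corresponding $H_j$. These functions depend on disjoint sets of at most $K$ coordinates, so $\|H\|\le K$. Each has a coefficient equal to $1$, so the image under $H$ of Lebesgue measure on $[0,1]^I$ has density at most $1$.

The map $H$ sends the $\eta\sqrt D$-neighborhood of $\mathcal F$ into at most $K^D/\eta$ balls of radius $K\eta\sqrt D$. In dimension $2D+1$, each such ball has volume at most $(K\eta)^{2D+1}$. Comparing with Eq.~(\ref{eq:waist}), we find
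\[
(\eta/3)^D\le K_3^D\,\eta^{2D},
\]
with $K_3\ge1$ independent of $N$ and $\eta$. This is false for $\eta=1/(4K_3)$. For that value, Eq.~(\ref{eq:suppose}) is impossible, and so $R_N(\epsilon)\ge\epsilon\,\delta(\ell)^r/K$. Finally $\ell\le KN$ and $\delta$ is nonincreasing. This gives the lower bound in Eq.~(\ref{eq:law}) after decreasing $c$, which preserves the upper bound.
\end{proof}

\section{Example: tuning without a model}\label{sec:example}

The nominal model was needed to locate the unstable directions and to act on them. When the only normal direction is an amplitude, it can be dispensed with. Consider the forced oscillator
\[
\ddot x=g(x,\dot x,\theta)+u,\qquad\dot\theta=\Omega,
\]
where $x$ is now scalar, $g$ is smooth and unknown, and $\theta\in\R^{d-1}/\mathbb Z^{d-1}$ collects the measured phases of the forcing. Let $y$ be the velocity at an upward zero crossing of $x$, and let $(\theta,y)\mapsto(\Theta,Y)$ be the uncontrolled return map.

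We assume that an invariant torus meets this section in a $C^1$ graph $y=\varphi(\theta)>0$, near which the return map is defined and $C^1$. The ratio
\[
\Lambda(\theta,y)=\frac{Y-\varphi(\Theta)}{y-\varphi(\theta)}
\]
extends continuously to the graph, where it is the normal multiplier. We call the torus \emph{repelling} if this multiplier is positive and its products along orbits grow exponentially, uniformly in the orbit. An example is the torus born from a hyperbolic unstable cycle of the generalized Van der Pol oscillator of \cite{Gourc} under weak forcing.

At the $k$-th crossing the controller measures $(\theta_k,y_k)$ and applies the impulse $G_k-y_k$, which sets the velocity to the target. This is the limit of a brief derivative feedback with large gain. The revision uses a scalar gain $\kappa$:
\[
\widehat G_k=G_k-\kappa\,(y_{k+1}-G_{k+1}).
\]
The recall uses a radius $\beta$. Among the indices $j\le k-2$ with $|\theta_j-\theta_k|\le\beta$, take one that minimizes $|\theta_j-\theta_k|+1/(j+1)$, and set $G_k=\widehat G_j$. If there is none, use an initial guess $G_{\rm in}(\theta_k)$.

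\begin{proposition}
Let the torus be repelling and let $G_{\rm in}$ be uniformly close enough to $\varphi$. For every small enough $\kappa>0$, and every $\beta>0$ small enough in terms of $\kappa$, the impulses tend to zero and $y_k-\varphi(\theta_k)\to0$.
\end{proposition}

\begin{proof}
Let $\Lambda^{(i)}(\theta)$ be the product of the first $i$ multipliers along the orbit of $(\theta,\varphi(\theta))$. For $\lambda_0>1$ close to $1$, the series $\varpi(\theta)=\sum_{i\ge0}\lambda_0^i/\Lambda^{(i)}(\theta)$ converges uniformly. On the graph it satisfies $\Lambda\varpi(\theta)=\Lambda+\lambda_0\varpi(\Theta)$. By continuity there is a band $|y-\varphi(\theta)|\le S\varpi(\theta)$ in which
\[
0<\Lambda_{\min}\le\Lambda\le\Lambda_{\max},\qquad\Lambda\,\varpi(\theta)\ge\lambda_0\,\varpi(\Theta).
\]
Let $G_{\rm in}$ lie in this band, let $\kappa\le1/\Lambda_{\max}$, and put $c=\Lambda_{\min}(1-1/\lambda_0)$.

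Write $\rho_k=G_k-\varphi(\theta_k)$, $m_k=|\rho_k|/\varpi(\theta_k)$ and $\Lambda_k=\Lambda(\theta_k,G_k)$. If $m_j\le S$, then $y_{j+1}-\varphi(\theta_{j+1})=\Lambda_j\rho_j$, so that
\[
\widehat G_j-\varphi(\theta_j)=(1-\kappa\Lambda_j)\rho_j+\kappa\rho_{j+1}.
\]
If the index $j$ is recalled at crossing $k$, it follows that
\begin{equation}\label{eq:scalar}
m_k\,\varpi(\theta_k)\le(1-c\kappa)\,\varpi(\theta_j)\max(m_j,m_{j+1})+|\varphi(\theta_j)-\varphi(\theta_k)|.
\end{equation}
The functions $\varphi$ and $\varpi\ge1$ are uniformly continuous. For small $\beta$, induction therefore gives $m_k\le S$ for all $k$. By the covering argument of Section \ref{sec:exact}, an index $j$ is recalled for every large $k$, and $j\to\infty$ and $|\theta_j-\theta_k|\to0$. Equation (\ref{eq:scalar}) then gives $\limsup m_k\le(1-c\kappa)\limsup m_k$, so $\rho_k\to0$. Both $y_k-\varphi(\theta_k)=\Lambda_{k-1}\rho_{k-1}$ and the impulse $\rho_k-\Lambda_{k-1}\rho_{k-1}$ tend to zero.
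\end{proof}

The tuning rule is the same for all these oscillators: take $\kappa$ positive and small, then take $\beta$ small. Only the thresholds depend on the system, and no Jacobian is estimated.

\section{Conclusion}

For normally hyperbolic, linearly stabilizable tori, with measured state and a small unknown force, we have obtained the following.
\begin{itemize}
\item Exactly non-invasive control is possible, whatever the motion on the torus. It suffices to revise each target after its use and to recall it when the motion returns.
\item On a quasi-periodic torus, no finite assembly of smooth phase locked loops and adaptive filters with bounded linear response achieves this for all small unknown forces.
\item On such a torus, for a fixed disturbance gain and to first order in the unknown force, the best residual with $N$ states is set by the closest return of the flow within a time proportional to $N$.
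\end{itemize}

The general controller uses an approximate model, and Theorem \ref{th:exact} gives no rate of convergence. Turning points of a branch of tori, where normal hyperbolicity is lost, are not covered. Whether an arclength controller can pass through them remains open.

\end{document}
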